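\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pm}{\mathcal{P}_m}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Optimal Splitting for Local Linear Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local linear forests let a regression absorb linear trends, so that splits can be saved for the rest of the signal. We determine how much can be saved, and give a polynomial-time forest that saves it. Under a new randomized splitting rule, about $n^{1+\eps}$ trees suffice to find, at every test point, a neighborhood whose bias--variance trade-off is within a constant factor of that of the best bandwidth vector. The covariates may be dependent, all $d$ of them may be relevant, and the constant does not depend on $d$. The only structural assumption is sufficient impurity decrease for linear fits. For twice differentiable signals the mean squared error is of order $(d/n)^{4/(4+r)}$ up to logarithms, where $r$ is the \emph{structural rank of the Hessian}. This exponent is optimal, and both residual splitting and exact greedy splitting can miss it. We also obtain a central limit theorem and confidence bands at nearly this rate, with no undersmoothing rate to tune. The oracle inequality and the inference results hold for local polynomials of any degree.
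\end{abstract}

\section{Introduction}\label{sec-intro}

Local linear forests \citep*{llf} use a random forest to choose a neighborhood of a test point, and then fit a linear regression on that neighborhood. Their appeal lies in a division of labor: the regression handles linear trends, and the trees spend their splits on what remains. Existing theory, however, does not show that any splits are saved. Suppose, for example, that $X$ is uniform on $[0,1]^d$ and that $\mu(x)=\E[Y\mid X=x]$ is
\begin{equation}\label{eq-star}
\mu(x)=x_1\,(b_2x_2+\dots+b_dx_d).
\end{equation}
Every covariate is relevant, and every covariate takes part in an interaction. Yet $\mu$ is within $O(h)$ of a linear function on any slab of width $h$ in $x_1$. A local linear fit on the right neighborhood therefore has error of order $n^{-1/3}$ in any fixed dimension. The central limit theorem of \citet{llf} gives an exponent of order $d^{-2}$ at best. Moreover, their splitting rule, which applies CART to the residuals of a linear fit, has population criterion zero for every cut of every node in this example.

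This paper asks how good the neighborhood of a local linear fit can be, and whether a forest can find a neighborhood that good. Trying all bandwidth vectors is not an option in high dimensions, since the number of dyadic ones is superpolynomial when $d\gg\log n$. The problem also has a feature with no counterpart for local averages. The bias from an interaction $x_jx_k$ can be removed by cutting \emph{either} $x_j$ or $x_k$. Choosing splits is thus a covering problem, and we show that greedy splitting solves it with the wrong exponent even when given infinite data.

Our rule keeps the idea of splitting on residuals. In each node we grow a shallow pilot tree, subtract its linear part, and draw the split variable with probability equal to its Shapley share of what is left. The key fact concerns any target box inside the node. Unless the node is already about as good as the target, the drawn variable is one that the target also needs to cut, with probability at least $1/2$ up to a small loss. This holds whatever the dimension. Since useful boxes have depth at most $\log_2 n$, each tree succeeds with probability at least $n^{-1-\eps}$. The forest can then be used as a randomized search, and we predict from the best node that it finds.

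Our main formal result, Theorem \ref{thm-main}, is a finite-sample oracle inequality for this procedure, both pointwise and in $L^2$. For twice differentiable $\mu$ it gives a root mean squared error of order
\begin{equation}\label{eq-rate}
\left(\frac{d\,\log n\,\log(2d)}{n}\right)^{2/(4+r)},
\end{equation}
where $r$ is the largest number of nonzero entries of the Hessian that lie in distinct rows and distinct columns. Linear covariates do not count toward $r$, and in \eqref{eq-star} we have $r=2$ for every $d\ge2$. We show that the exponent is minimax optimal. For each fixed analytic signal, it is also the best that any partition into boxes can offer. Finally, the forest produces an observable bound on the order of its own error. This yields uniform bands and data-driven undersmoothing, two problems that \citet{llf} left open. They also ask about higher-order smoothness, and we treat local polynomials of every degree at once.

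\subsection{Related Work}

Several forests attain minimax rates over H\"older classes of high order, including the split-balancing forests of \citet*{zhang} and the debiased Mondrian forests of \citet*{cku}. These methods cut all coordinates equally often, and their exponents involve the ambient dimension.

A second line of work studies greedy trees with constant leaves under the sufficient impurity decrease (SID) condition of \citet*{chi}. Their rates, and the sharper ones of \citet{mw}, have exponents that depend on the SID constant. \citet*{xct} show that suitably stopped CART attains pointwise minimax rates up to logarithms, for sparse signals of smoothness at most one, under SID and further structural conditions. In all of these results a linear covariate is paid for in the exponent. We use the analogue of SID for polynomial fits. Its constant does not enter our exponents, and we need neither sparsity nor independence. Some condition of this kind is needed for greedy methods in high dimensions \citep*{tkb}.

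Oracle inequalities without such a condition are available for globally optimized trees \citep{donoho,akakpo,xgt}, but these are not known to be computable in time polynomial in both $n$ and $d$. The rodeo \citep{rodeo} selects bandwidths for local linear regression greedily. Its guarantee concerns a few relevant variables with nonvanishing second derivatives, with $d$ at most logarithmic in $n$. \citet{cm} survey greedy anisotropic refinement in approximation theory. To our knowledge, the role of the structural rank has not been noted before.

The ingredients of our algorithm have precedents. Greedy trees with linear leaves go back to \citet{karalic}, and \citet{loh} tests their residuals for interactions. \citet*{rlt} choose splits from the variable importance of a pilot model fitted in each node, and \citet{clari} use greedy completions to score the splits of linear model trees. Splitting on influential variables is analyzed for Boolean functions by \citet*{blt}, and Shapley shares of variance are due to \citet{owen}. Choosing a random endpoint of an uncovered edge is a classical algorithm for vertex cover \citep{pitt}, and repeating such a procedure until one run is lucky is a standard device in parameterized algorithms. What is new here is the covering property of residual Shapley shares (Lemma \ref{lem-cover}) and the guarantees that follow from it.

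\section{Forests with Residual Shapley Splits}\label{sec-method}

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)\in[0,1]^d\times\mathbb{R}$, with $n\ge3$. Fix a degree $m\ge1$, where $m=1$ is the local linear case. Let $\Pm$ be the space of polynomials of total degree at most $m$, and set
\[
p=\dim\Pm=\binom{d+m}{m},\qquad D=\lfloor\log_2n\rfloor,\qquad \Lambda=\log n\,\log(2d),\qquad \gamma=p\Lambda .
\]
A \emph{box} is a product of subintervals of $[0,1]$. It is \emph{dyadic} if it arises from $[0,1]^d$ by halving a side $k\le D$ times, and $k$ is then its depth. For a box $A$ we write $|A|$ for its volume and $\Norm{\cdot}_A$ for the $L^2$ norm under the uniform probability on $A$. We drop the subscript when $A=[0,1]^d$.

Let $\phi_\nu$, $\nu\in\mathbb{N}_0^d$, be the orthonormal tensor Legendre basis on $A$, and let $|\nu|=\sum_j\nu_j$. Let $Q_A$ be the orthogonal projection onto the span of $\{\phi_\nu:|\nu|>m\}$, so that $Q_Ag$ is the residual of $g$ from its best polynomial fit on $A$. The approximation error and the noise level of $A$ are
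\[
e(A)=\Norm{Q_A\mu}_A,\qquad t(A)=\sqrt{\frac{\gamma}{n|A|}} .
\]
As in \citet{llf}, local fits are ridge regressions, here with a penalty scaled to the box:
\begin{equation}\label{eq-ridge}
\hat\ell_A=\argmin_{\ell\in\Pm}\Big\{\sum_{i:X_i\in A}(Y_i-\ell(X_i))^2+\gamma\Norm{\ell}_A^2\Big\}.
\end{equation}

\subsection{The Need for a New Splitting Rule}

There are two natural rules for linear leaves. \emph{Residual splitting} \citep{llf} applies the CART criterion to the residuals of a linear fit in the parent. \emph{Greedy splitting} \citep{karalic} minimizes the squared error of separate linear fits in the two children. Both can fail on a quadratic signal.

\begin{proposition}\label{prop-greedy}
Let $X$ be uniform, and compute both criteria in the population without a penalty. Let $a>b\ge1$ be integers with $1-4^{-1/a}>3/(4b)$, for instance $a=4$ and $b=3$, and let
\[
\mu(x)=\Big(\sum_{j=1}^a2^{-j/a}x_j\Big)\Big(\sum_{k=a+1}^{a+b}x_k\Big).
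\]
Then the residual criterion is zero for every cut of every box, as it is for \eqref{eq-star}. Every pruning of the greedy tree to $N$ leaves has squared approximation error at least $cN^{-2/a}$ for some $c>0$, whereas there are grids with at most $N$ cells and squared error $O(N^{-2/b})$.
\end{proposition}

The ratio $a/b$ can approach $\frac43\log4\approx1.85$. Greedy splitting can therefore behave as though the problem had almost twice its true dimension, and no stopping rule repairs this.

\subsection{Splitting on the Residual of a Pilot}

Let $A$ be a dyadic box of depth $k$. We first grow a greedy \emph{pilot tree} of fixed depth $L$ inside $A$. Its candidate thresholds divide each side of $A$ into $2^{D-k}$ equal parts. A cut at an endpoint, which changes nothing, is allowed. Each pilot cell $F$ is cut into the pair $F_1,F_2$ that changes the fit the most, that is, the pair maximizing
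\begin{equation}\label{eq-pilotcrit}
\Norm{\hat\ell_{F_1}1_{F_1}+\hat\ell_{F_2}1_{F_2}-\hat\ell_F1_F}.
\end{equation}
Ties are broken by a fixed rule, here and below. Let $\hat g_A$ be the resulting piecewise polynomial, with Legendre coefficients $c_\nu$ on $A$. Define
\begin{equation}\label{eq-shapley}
\hat e(A)^2=\Norm{Q_A\hat g_A}_A^2=\sum_{|\nu|>m}c_\nu^2,\qquad
\Sh_j(A)=\sum_{|\nu|>m,\ \nu_j>0}\frac{c_\nu^2}{\#\{i:\nu_i>0\}} .
\end{equation}
The $\Sh_j(A)$ are the Shapley effects \citep{owen} of the residual $Q_A\hat g_A$, and they sum to $\hat e(A)^2$. We compute them under the uniform law on $A$, whatever the law of $X$. This keeps a covariate from being credited for a signal with which it is merely correlated.

A tree is grown from $[0,1]^d$ to depth $D$ as follows. At node $A$, draw a coordinate $j$ with probability $\Sh_j(A)/\hat e(A)^2$, or uniformly if $\hat e(A)=0$, and halve $A$ along it. The cuts of the pilot are discarded. The forest consists of $T$ such trees, drawn independently given the data.

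\subsection{Choosing a Neighborhood}

Given a test point $x$, let $\hat A(x)$ minimize $\hat e(A)+t(A)$ over all nodes of the forest that contain $x$, and let $\hat R(x)$ be the minimum. We predict
\[
\hat\mu(x)=\hat\ell_{\hat A(x)}(x).
\]

For integrated loss we use a \emph{level-wise} version, in which all nodes at the same depth are halved along the same coordinate. Each level is then a \emph{grid} $\G$, meaning a partition into $\#\G\le2^D$ dyadic boxes that are translates of one another. Put
\[
\hat e(\G)^2=\sum_{A\in\G}|A|\,\hat e(A)^2,\qquad \Sh_j(\G)=\sum_{A\in\G}|A|\Sh_j(A),\qquad t(\G)=\sqrt{\gamma\,\#\G/n},
\]
and draw the next coordinate from these quantities as before. Let $\hat\G$ minimize $\hat e(\G)+t(\G)$ over all levels of all trees. The estimator $\hat\mu_{\mathrm{lev}}$ equals $\hat\ell_A$ on each $A\in\hat\G$.

The only tuning parameters are $L$ and $T$, and both need only be large enough. The residual $Q_A\hat g_A$ is a sum of at most $(2^L+1)p$ products, each with at most $L+m$ univariate piecewise polynomial factors. Its analysis of variance, and hence \eqref{eq-shapley}, can thus be computed exactly. For fixed $L$ and $m$, one tree costs $n\cdot\mathrm{poly}(d,\log n)$ arithmetic operations.

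\section{Theory}\label{sec-theory}

The usual analysis under SID shows that each level of a greedy tree removes a fixed fraction of the error, which puts that fraction into the exponent. We use this argument only for the pilot, which needs no more than a small constant relative error. The exponent comes from the following lemma. Think of $W$ as the set of coordinates along which the node is still too wide.

\begin{lemma}\label{lem-cover}
Let $W\subseteq\{1,\dots,d\}$. Suppose that $g\in L^2(A)$ is, for each fixed $x_W$, a polynomial of degree at most $m$ in the other coordinates. Then
\[
\sum_{j\in W}\Sh_j(A)\ \ge\ \frac{\hat e(A)^2-\Norm{\hat g_A-g}_A^2}{m+1}.
\]
\end{lemma}

\begin{proof}
If $\sum_{j\notin W}\nu_j>m$, then $g$ is orthogonal to $\phi_\nu$. By Bessel's inequality, these indices contribute at most $\Norm{\hat g_A-g}_A^2$ to $\hat e(A)^2$. Every other index with $|\nu|>m$ has at least one nonzero entry in $W$ and at most $m$ outside $W$. It therefore gives at least a fraction $1/(m+1)$ of $c_\nu^2$ to the coordinates in $W$.
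\end{proof}

\subsection{Main Result}

\begin{assumption}\label{as-reg}(Regularity)
The law $P$ of $X$ has a density with values in $[1/\rho,\rho]$. Moreover $|\mu|\le M$, and $\E[|Y-\mu(X)|^k\mid X]\le k!\,M^k$ for all integers $k\ge2$.
\end{assumption}

For a box $F$, let $\ell_F\in\Pm$ minimize $\int_F(\mu-\ell)^2dP$, and let $V(F)$ be the minimum. The \emph{gain} of an axis-aligned cut of $F$ into $F_1$ and $F_2$ is $V(F)-V(F_1)-V(F_2)$.

\begin{assumption}\label{as-sid}(Sufficient Impurity Decrease)
There is $\lambda\in(0,1]$ such that, for every box $F$, the supremum of the gains of its cuts is at least $\lambda V(F)$.
\end{assumption}

This is the condition of \citet{chi} with polynomial fits in place of constants. Proposition \ref{prop-sid} gives examples.

We next define the benchmark. A \emph{slice} of a box $B$ is obtained by freezing some of its coordinates, possibly none, at arbitrary values in $[0,1]$. Let
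\[
\omega(B)=\sup_{\text{slices }S\text{ of }B}\ \inf_{\ell\in\Pm}\ \sup_S|\mu-\ell|,
\qquad
R_n(x)=\min_{\text{dyadic }B\ni x}\{\omega(B)+t(B)\}.
\]
The quantity $\omega(B)$ is at most the worst approximation error over boxes with the side lengths of $B$, which is the usual bias bound for that bandwidth vector. It can be much smaller. For additive signals, for instance, it depends only on the values of $\mu$ in $B$.

To pass from the average error on a box to the error at one point, we use
\[
\kappa_n(x)=\max_{\text{dyadic }A\ni x}\frac{|Q_A\mu(x)|}{e(A)},\qquad\text{with }0/0=0 .
\]

\begin{theorem}\label{thm-main}
Suppose that Assumptions \ref{as-reg} and \ref{as-sid} hold. Let $\eps\in(0,1]$, and take
\begin{equation}\label{eq-tuning}
L\ge\frac{2\rho^2}{\lambda}\log\frac{25\rho^2}{\eps},\qquad T\ge4\Lambda\,n^{\log_2(m+1)+\eps}.
\end{equation}
There is a constant $C$, depending only on $(m,\rho,M,L,\eps)$, such that each of the following holds with probability at least $1-2/n$.
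\begin{enumerate}
\item[(a)] Simultaneously for all $x\in[0,1]^d$,
\[
\hat R(x)\le C\,R_n(x)\qquad\text{and}\qquad|\hat\mu(x)-\mu(x)|\le C\,\big(\kappa_n(x)+\sqrt p\,\big)\,\hat R(x).
\]
\item[(b)] With the minimum taken over all grids,
\[
\Norm{\hat\mu_{\mathrm{lev}}-\mu}^2\le C\min_{\G}\Big\{\sum_{A\in\G}|A|\,e(A)^2+\frac{p\Lambda\,\#\G}{n}\Big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix A. No smoothness is assumed, and $C$ does not depend on $n$ or $d$. For local linear fits the whole forest is built in time $n^{2+\eps}\,\mathrm{poly}(d,\log n)$.

The factor $\kappa_n$ does not appear in (b), and in (a) it is harmless at most points. Suppose that $\mu$ is an element of $\Pm$ plus a function of $s$ coordinates, as is always true with $s=d$. Then $Q_A\mu$ depends only on $s$ sides of $A$, whose lengths can be chosen in at most $(D+1)^s$ ways. For each choice, the squared ratio in the definition of $\kappa_n$ integrates to at most one. Hence
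\begin{equation}\label{eq-kappa}
\int\kappa_n(x)^2\,dx\le(D+1)^s .
\end{equation}
Now $\kappa_n$ depends on $n$ only through $D$. Dividing \eqref{eq-kappa} by $(D+1)^{s+2}$ and summing over $D$ shows that, for fixed $\mu$, we have $\kappa_n(x)=o((\log n)^{s/2+1})$ at almost every $x$.

\subsection{The Effective Dimension}

Theorem \ref{thm-main} contains the familiar anisotropic rates. Suppose that on every box with sides $h_1,\dots,h_d$, the signal is uniformly within $O(\sum_{j\in J}h_j^{\beta_j})$ of $\Pm$, and that $\gamma\le n$. Put $\delta=(\gamma/n)^{1/(2+\sum_{j\in J}1/\beta_j)}$. Halving each side $j\in J$ exactly $\lfloor\beta_j^{-1}\log_2(1/\delta)\rfloor$ times gives $R_n(x)=O(\delta)$, and gives $O(\delta^2)$ in (b).

The theorem also gives fast rates for signals that are not sparse in any sense. For the rest of this subsection let $m=1$. The \emph{structural rank} of a matrix is the largest number of nonzero entries with no two in the same row or column. For $\mu\in C^2([0,1]^d)$, let $r(\mu)$ be the structural rank of the matrix $(\sup|\partial_{jk}\mu|)_{j,k}$. For example, the Friedman function $10\sin(\pi x_1x_2)+20(x_3-\frac12)^2+10x_4+5x_5$ has $r(\mu)=3$. A varying-coefficient model with $k$ effect modifiers and any number of regressors has $r(\mu)\le2k$.

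\begin{corollary}\label{cor-rank}
In the setting of Theorem \ref{thm-main}, suppose that $\mu\in C^2$, $r(\mu)=r$, $\sum_{j,k}\sup|\partial_{jk}\mu|\le\Gamma$ and $\gamma\le n$. Then $R_n(x)\le(1+\Gamma)(\gamma/n)^{2/(4+r)}$ for all $x$, and with probability at least $1-2/n$,
\[
\Norm{\hat\mu_{\mathrm{lev}}-\mu}^2\le C(1+\Gamma)^2\left(\frac{(d+1)\Lambda}{n}\right)^{4/(4+r)}.
\]
\end{corollary}

This exponent is optimal in two senses. The first concerns each individual signal and all trees, with arbitrary thresholds.

\begin{proposition}\label{prop-lower}
Suppose that $\mu\in C^2$ and that its Hessian has structural rank $r\ge1$ at some point. Then there is $c>0$ such that $\Norm{\mu-g}^2\ge cN^{-4/r}$ whenever $g$ is affine on each cell of a partition into $N$ boxes.
\end{proposition}

For any such partition, squared bias plus $N/n$ is thus at least of order $n^{-4/(4+r)}$. If $\mu$ is real analytic, its Hessian has structural rank $r(\mu)$ almost everywhere, so the upper and lower exponents agree. The second sense is minimax optimality among all estimators. For this we need to know that Assumption \ref{as-sid} holds on a large enough class.

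\begin{proposition}\label{prop-sid}
Let $m=1$, and let $P$ be as in Assumption \ref{as-reg}. Assumption \ref{as-sid} holds in each of the following cases.
\begin{enumerate}
\item[(i)] $\mu\in C^2$, and $|\partial_{jk}\mu-H_{jk}|\le|H_{jk}|/(12\rho^2)$ for all $j,k$, where $H$ is a symmetric matrix of structural rank $r\ge1$. Here one may take $\lambda=1/(64\rho^4r)$, whatever $d$.
\item[(ii)] $\mu$ is a finite linear combination of monomials of the forms $x_j^i$ and $x_j^ix_k$.
\item[(iii)] $P$ is uniform, $\mu\in C^2$, and each $\partial_{jk}\mu$ vanishes either everywhere or nowhere.
\end{enumerate}
In each case $\sup_{n,x}\kappa_n(x)<\infty$, and in case (i) this bound depends only on $d$.
\end{proposition}

Case (i) contains $\frac12(x_1+\dots+x_r)^2+g(x_1,\dots,x_r)$ for all $g$ in a small ball of $C^2$. With Gaussian noise, no estimator converges uniformly over such a ball faster than $n^{-2/(4+r)}$ in $L^2$, or faster than $(\log n/n)^{2/(4+r)}$ in the supremum norm \citep{stone}. For fixed $d$, our forests attain the first rate up to a logarithm and the second exactly.

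\subsection{Pointwise Confidence Intervals}

Fix $m$, $d$ and the law of $(X,Y)$, and let $a_n\to\infty$. For large $n$, Theorem \ref{thm-main}(a) shows that with probability at least $1-2/n$ the band
\[
\hat\mu(x)\pm a_n\hat R(x)
\]
has half-width at most $Ca_nR_n(x)$ and covers $\mu(x)$ at every $x$ with $\kappa_n(x)\le a_n/(2C)$. When $\kappa_n$ is bounded, this is a conservative uniform band, and $a_n$ may grow arbitrarily slowly. In general, by \eqref{eq-kappa}, the choice $a_n=(\log n)^{s/2+1}$ gives simultaneous coverage outside a set of vanishing volume. Assumption \ref{as-sid} plays the role that self-similarity plays for \citet{gn}.

The same error estimate tells us how much to undersmooth for a Gaussian limit. Take a second, independent sample of size $n$, and keep only its first
\[
N=\lceil(a_n\hat R(x))^{-2}\rceil
\]
points that fall in $\hat A(x)$. Let $\tilde\mu(x)=\sum_iw_iY_i$ be the prediction at $x$ from ordinary least squares over $\Pm$ on these points. Let $\hat\sigma^2(x)=\sum_iw_i^2\hat\xi_i^2$, where the $\hat\xi_i$ are the residuals.

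\begin{theorem}\label{thm-clt}
Suppose that the conditions of Theorem \ref{thm-main} hold with $L$ and $\eps$ fixed, and that $\Var[Y\mid X]\ge\sigma_0^2>0$. If $a_n\to\infty$, $\kappa_n(x)=o(a_n)$ and $a_nR_n(x)\to0$, then
\[
\frac{\tilde\mu(x)-\mu(x)}{\hat\sigma(x)}\Rightarrow N(0,1),\qquad\hat\sigma(x)=O_p(a_nR_n(x)).
\]
\end{theorem}

In particular, every $C^2$ signal satisfying Assumption \ref{as-sid} with $m=1$ admits asymptotically exact intervals of length $\widetilde O(n^{-2/(4+r(\mu))})$ at almost every point. For the signals of Proposition \ref{prop-sid} this holds at every point. The procedure does not need to know $r(\mu)$ or the smoothness of $\mu$.

\section{Discussion}

We have shown that the division of labor behind local linear forests can be made optimal in polynomial time. For smooth signals, the dimension that remains to be paid for is the structural rank of the Hessian.

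The results concern a new procedure, and not the one implemented in \texttt{grf}. By Proposition \ref{prop-greedy} the splitting rule has to change, and we also select one node instead of averaging over trees. Our constants are exponential in the pilot depth, and we have not studied the method empirically. Proposition \ref{prop-lower} is about linear leaves. For a particular signal, a regression with suitable interaction terms can do better. It would be of interest to know whether averaged forest weights can attain \eqref{eq-rate}, and whether screening the regressors can replace $d$ by a sparsity level when $d>n$.

\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{thm-main}}

Throughout, $\lesssim$ and $O(\cdot)$ hide constants depending only on $(m,\rho,M,L,\eps)$. For a box $F$, let $Z_F=(\phi_\nu)_{|\nu|\le m}$ be the Legendre basis of $\Pm$ on $F$, extended by zero. We write $|\cdot|_2$ for the Euclidean norm. Since $\sup\phi_\nu^2=\prod_j(2\nu_j+1)\le3^{|\nu|}$,
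\begin{equation}\label{eq-sup}
|Z_F|_2^2\le3^mp,\qquad\sup_F|\ell|\le\sqrt{3^mp}\,\Norm{\ell}_F\quad\text{for all }\ell\in\Pm .
\end{equation}
The density bounds and the definition of $\ell_F$ give
\begin{equation}\label{eq-dens}
\Norm{\ell_F}_F\le\rho M,\qquad |F|\,\Norm{\mu-\ell_F}_F^2\le\rho V(F)\le\rho^2|F|\,e(F)^2 .
\end{equation}

\paragraph{The node regressions}
There are at most $(2d)^{D+1}$ dyadic boxes. All candidate thresholds are multiples of $2^{-D}$, so the family $\mathcal{F}$ of boxes that can occur in any pilot has at most $(2d)^{D+1}(2dn)^L$ members. We claim that, with probability at least $1-1/n$,
\begin{equation}\label{eq-event}
\Norm{\hat\ell_F-\ell_F}_F\lesssim t(F)\qquad\text{for all }F\in\mathcal{F}.
\end{equation}
Put $u=\log(n(p+2)\#\mathcal{F})$, so that $u\lesssim\Lambda$ and $pu\lesssim\gamma$. Fix $F$, and write $N=n|F|$, $Z_i=Z_F(X_i)$ and $S=\sum_iZ_iZ_i^\top$. The coefficient vectors $\hat b$ and $b$ of $\hat\ell_F$ and $\ell_F$ satisfy
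\[
\hat b-b=(S+\gamma I)^{-1}\Big(\sum_iU_i-\gamma b\Big),\qquad U_i=Z_i\,(Y_i-\ell_F(X_i)).
\]

We use the matrix Chernoff bound \citep{tropp}. Consider a sum of independent positive semidefinite $p\times p$ matrices of norm at most $q$, whose mean has least eigenvalue at least $v$. Then the sum has least eigenvalue at least $v/2$, except with probability $pe^{-v/(8q)}$. Here $q=3^mp$ and $v=N/\rho$. If $N\ge8\rho qu$, then $S\succeq NI/(2\rho)$ except with probability $pe^{-u}$. Otherwise $N\lesssim\gamma$. In both cases the least eigenvalue of $S+\gamma I$ is at least a constant times $N+\gamma$.

Next we use the vector Bernstein inequality \citep{ps}. If independent centered vectors satisfy $\sum_i\E|U_i|_2^k\le\frac12k!\,\sigma^2w^{k-2}$ for all $k\ge2$, then $|\sum_iU_i|_2\le\sigma\sqrt{2u}+2wu$ except with probability $2e^{-u}$. Our $U_i$ are centered by the normal equations. We have $\int_F(\mu-\ell_F)^2dP\le M^2P(F)$, and $\sup_F|\mu-\ell_F|\lesssim\sqrt p$ by \eqref{eq-sup} and \eqref{eq-dens}. Together with Assumption \ref{as-reg}, this gives the moment condition with $\sigma^2\lesssim pN$ and $w\lesssim p$. Since $|b|_2\le\rho M$, we obtain
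\[
|\hat b-b|_2\lesssim\frac{\sqrt{N\gamma}+\gamma}{N+\gamma}\lesssim\sqrt{\gamma/N}=t(F).
\]
A union bound over $\mathcal{F}$ proves \eqref{eq-event}. From now on we fix data for which it holds.

\paragraph{The pilot}
Let $F$ be a cell of the pilot in a dyadic box $A$. We first show that restricting to candidate thresholds costs little. Take any cut of $F$ into a lower part $F_1$ and an upper part $F_2$. Round its threshold up to the next candidate, obtaining $F_1'\supseteq F_1$ and $F_2'\subseteq F_2$. Then $V(F_2')\le V(F_2)$. The part of $F$ between consecutive candidates has volume at most $2^{-D}\le2/n$. If $F_1'$ is a single such part, then $V(F_1')\le2\rho M^2/n$. Otherwise $F_1'$ is at most twice as long as $F_1$. The supremum of a univariate polynomial of degree $m$ grows by a bounded factor when its interval is doubled, so $\sup_{F_1'}|\ell_{F_1}|\lesssim\sqrt p$. Hence $V(F_1')\le V(F_1)+O(p/n)$ in both cases. By Assumption \ref{as-sid}, some candidate cut has gain at least $\lambda V(F)-O(\gamma/n)$.

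By Pythagoras, the gain of a cut equals $\int\Delta^2dP$, where $\Delta=\ell_{F_1}1_{F_1}+\ell_{F_2}1_{F_2}-\ell_F1_F$. It therefore lies between $\Norm{\Delta}^2/\rho$ and $\rho\Norm{\Delta}^2$. By \eqref{eq-event}, the criterion \eqref{eq-pilotcrit} differs from $\Norm{\Delta}$ by $O(\sqrt{\gamma/n})$. Using $(y-z)_+^2\ge y^2/2-z^2$ for $y,z\ge0$, we see that the chosen cut has gain at least $\lambda V(F)/(2\rho^2)-O(\gamma/n)$. Iterating over the $L$ levels gives
\[
\sum_{\text{pilot leaves }F}V(F)\le e^{-\lambda L/(2\rho^2)}V(A)+O(\gamma/n).
\]

Put $\eta=\sqrt\eps/5$, so that $\rho e^{-\lambda L/(4\rho^2)}\le\eta$ by \eqref{eq-tuning}. With \eqref{eq-dens} and \eqref{eq-event}, the last display yields $\Norm{\hat g_A-\mu}_A\le\eta e(A)+Kt(A)$ for a constant $K$. Since $Q_A$ is a contraction, $e(A)\le\hat e(A)+\Norm{\hat g_A-\mu}_A$. As $\eta\le1/5$, every dyadic $A$ satisfies
\begin{equation}\label{eq-pilot}
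e(A)\le2\hat e(A)+2Kt(A),\qquad\Norm{\hat g_A-\mu}_A\le2\eta\hat e(A)+2Kt(A).
\end{equation}

\paragraph{The search}
Fix a dyadic box $B$. Call a dyadic box $A\supseteq B$ \emph{good} if
\[
\eta\,\hat e(A)\le2Kt(A)+\omega(B).
\]
Because $t(A)\le t(B)$, a good box has $\hat e(A)+t(A)\lesssim\omega(B)+t(B)$.

Suppose that $A\supseteq B$ is not good. Let $W$ be the set of coordinates in which $A$ is strictly wider than $B$. Freezing $x_W$ in $A$ gives a slice of $B$. Let $g$ be the function that equals, on each of these slices, the $L^2$ projection of $\mu$ onto polynomials of degree at most $m$. Then $\Norm{\mu-g}_A\le\omega(B)$, and \eqref{eq-pilot} gives $\Norm{\hat g_A-g}_A<3\eta\hat e(A)$. By Lemma \ref{lem-cover}, the coordinate drawn at $A$ lies in $W$ with probability at least
\[
\frac{1-9\eta^2}{m+1}\ \ge\ \frac{1-\eps/2}{m+1}\ \ge\ \frac{2^{-\eps}}{m+1}=:\theta .
\]
In particular $W$ is not empty, so $B$ itself is good. When the drawn coordinate lies in $W$, one child of $A$ contains $B$, because dyadic intervals are nested.

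Starting from the root, at most $D$ such draws in a row lead to a good box. Each tree therefore contains a good box with probability at least $\theta^D\ge n^{-\log_2(m+1)-\eps}$. By \eqref{eq-tuning}, the probability that the forest has no good box for some dyadic $B$ is at most $(2d)^{D+1}e^{-4\Lambda}\le1/n$. Outside this event, $\hat R(x)\lesssim R_n(x)$ for all $x$.

\paragraph{The pointwise error}
Let $A=\hat A(x)$. By \eqref{eq-dens}, \eqref{eq-event} and \eqref{eq-pilot},
\begin{equation}\label{eq-fit}
\Norm{\hat\ell_A-\mu}_A\lesssim e(A)+t(A)\lesssim\hat e(A)+t(A).
\end{equation}
On $A$ we have $\hat\ell_A-\mu=(I-Q_A)(\hat\ell_A-\mu)-Q_A\mu$. The first term lies in $\Pm$, so it is $O(\sqrt p\,\hat R(x))$ at $x$ by \eqref{eq-sup} and \eqref{eq-fit}. The second is at most $\kappa_n(x)e(A)\lesssim\kappa_n(x)\hat R(x)$ in absolute value. This proves (a).

\paragraph{The level-wise forest}
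Let $\G^*$ attain the minimum in (b). Let $g$ be the projection of $\mu$ onto the functions that lie in $\Pm$ on each cell of $\G^*$, and put $\omega=\Norm{\mu-g}$. For a grid $\G$ that is refined by $\G^*$, let $W$ be the set of coordinates in which its cells are strictly wider than those of $\G^*$. Lemma \ref{lem-cover} applies to $g$ and $W$ on every cell of $\G$. Summing over cells, and using \eqref{eq-pilot} with Minkowski's inequality,
\[
(m+1)\sum_{j\in W}\Sh_j(\G)\ \ge\ \hat e(\G)^2-\big(2\eta\hat e(\G)+2Kt(\G)+\omega\big)^2 .
\]
Thus either $\eta\hat e(\G)\le2Kt(\G)+\omega$, or with probability at least $\theta$ the next level is again refined by $\G^*$. The first alternative holds at $\G^*$. As before, except with probability $1/n$, some level of some tree has $\hat e(\G)+t(\G)\lesssim\omega+t(\G^*)$. The same bound then holds for $\hat\G$. Inequality \eqref{eq-fit} is valid for every dyadic box, and averaging its square over the cells of $\hat\G$ proves (b). \qed

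\subsection{Proofs on the Effective Dimension}

In this section $m=1$, and a box $A$ has center $z$ and side lengths $h_1,\dots,h_d$.

\paragraph{Proof of Proposition \ref{prop-greedy}}
For $j\ne k$, the residual of $x_jx_k$ on $A$ is $(x_j-z_j)(x_k-z_k)$. It has conditional mean zero given any single coordinate. The residual of either signal therefore averages to zero on both sides of every cut, which proves the first claim. The same formula gives
\[
e(A)^2=\frac1{144}\Big(\sum_{j\le a}4^{-j/a}h_j^2\Big)\Big(\sum_{a<k\le a+b}h_k^2\Big).
\]
Cutting a side at relative position $\tau$ multiplies the volume-weighted mean of its squared length by $1-3\tau(1-\tau)$. The greedy rule thus halves the coordinate whose term has the largest share of its own sum.

At the root, the terms of the first sum form a geometric progression with ratio $4^{-1/a}$. The largest has share $\frac43(1-4^{-1/a})$, which exceeds the share $1/b$ of each term of the second sum. Halving its coordinate divides this term by four. The result is the original progression multiplied by $4^{-1/a}$, so the same comparison holds in both children. By induction, every node has $e(A)^2=c|A|^{2/a}$ with the same $c$. A pruning with $N$ leaves has squared error $c\sum_A|A|^{1+2/a}\ge cN^{-2/a}$, by Jensen's inequality. Halving each of the last $b$ coordinates $\lfloor b^{-1}\log_2N\rfloor$ times instead gives $O(N^{-2/b})$. \qed

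\paragraph{Proof of Corollary \ref{cor-rank}}
By K\"onig's theorem, the nonzero entries of a matrix of structural rank $r$ can be covered by a set $J_1$ of rows and a set $J_2$ of columns with $\#J_1+\#J_2=r$. Put $v_j=1\{j\in J_1\}+1\{j\in J_2\}$. If $\partial_{jk}\mu\not\equiv0$, then both $(j,k)$ and $(k,j)$ are covered, so $v_j+v_k\ge2$. This includes the case $j=k$.

Let $i=\lfloor\log_2(n/\gamma)/(4+r)\rfloor$, and consider the grid with sides $h_j=2^{-iv_j}$. Its depth is $ir\le D$, and its cells have $t(B)^2=2^{ir}\gamma/n\le(\gamma/n)^{4/(4+r)}$. On any box with these sides, $\mu$ differs from its tangent plane at the center by at most
\[
\frac18\sum_{j,k}h_jh_k\sup|\partial_{jk}\mu|\le\frac{\Gamma}{8}\,4^{-i}\le\frac\Gamma2(\gamma/n)^{2/(4+r)} .
\]
This bounds both $\omega(B)$ and $e(B)$, and the result follows from Theorem \ref{thm-main}. \qed

\paragraph{Proof of Proposition \ref{prop-lower}}
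Choose entries $(j_1,k_1),\dots,(j_r,k_r)$ in distinct rows and distinct columns, and a cube $A_0$ on which the corresponding second derivatives are bounded away from zero. Let $A\subseteq A_0$ be a box. By Rodrigues' formula and integration by parts, the coefficient of $\mu$ on the Legendre polynomial with leading monomial $x_jx_k$ equals $h_jh_k$ times a numerical constant times a weighted average of $\partial_{jk}\mu$ over $A$, with nonnegative weights. Hence
\[
e(A)\ge c\max_ih_{j_i}h_{k_i}\ge c\Big(\prod_ih_{j_i}\prod_ih_{k_i}\Big)^{1/r}\ge c|A|^{2/r},
\]
where the last step uses $h_j\le1$. Intersect the $N$ cells with $A_0$. By Jensen's inequality, the resulting boxes give $\Norm{\mu-g}^2\ge c^2\sum_A|A|^{1+4/r}\ge c^2|A_0|^{1+4/r}N^{-4/r}$. \qed

\paragraph{Proof of Proposition \ref{prop-sid}}
Fix a box $A$. Let $\langle\cdot,\cdot\rangle$ and $\Norm{\cdot}_*$ refer to $P(\cdot\mid A)$, so that $\Norm{\cdot}_*$ is within a factor $\rho$ of $\Norm{\cdot}_A$. Put $R=\mu-\ell_A$, and let $G$ be the supremum of the gains divided by $P(A)$. We must show that $G\ge\lambda\Norm{R}_*^2$. A normalized gain is the squared norm of a projection of $R$, so
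\begin{equation}\label{eq-test}
|\langle R,\psi\rangle|\le\sqrt G\,\Norm{\psi}_*\quad\text{whenever $\psi$ is affine on each side of a cut.}
\end{equation}

(i) Put $f=\frac12(x-z)^\top H(x-z)$ and $\Phi^2=\sum_{j,k}H_{jk}^2h_j^2h_k^2$. Direct calculation gives
\[
\Norm{Q_Af}_A^2=\frac1{720}\sum_jH_{jj}^2h_j^4+\frac1{288}\sum_{j\ne k}H_{jk}^2h_j^2h_k^2\ge(\Phi/27)^2 .
\]
The Poincar\'e inequality on $A$ states that $\Var(g)\le\pi^{-2}\sum_jh_j^2\Norm{\partial_jg}_A^2$ under the uniform law. Subtract from $\mu-f$ the affine function with the same mean and mean gradient, and apply this inequality twice. We get $\Norm{Q_A(\mu-f)}_A\le\Phi/(108\rho^2)$. Therefore $e(A)\ge\Phi/36$ and $\Norm{R}_*\ge\Phi/(36\rho)$, and also $\Norm{Q_A(\mu-f)}_*\le\Norm{R}_*/3$. Since $R$ is orthogonal to affine functions,
\[
\langle R,f\rangle=\Norm{R}_*^2-\langle R,Q_A(\mu-f)\rangle\ge\tfrac23\Norm{R}_*^2 .
\]

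By K\"onig's theorem there is a set $J$ of at most $r$ indices such that $H_{jk}=0$ unless $j\in J$ or $k\in J$. So we can write $f=\sum_{j\in J}(x_j-z_j)f_j$, where $f_j=\sum_kw_kH_{jk}(x_k-z_k)$, with $w_k=1/2$ for $k\in J$ and $w_k=1$ otherwise. Note that $\sum_{j\in J}h_j^2\Norm{f_j}_A^2\le\Phi^2/12$. Also $x_j-z_j=\frac12\int\sign(x_j-y)\,dy$, the integral being over the $j$-th side of $A$. By \eqref{eq-test} and Cauchy--Schwarz,
\[
\langle R,f\rangle\le\frac{\rho\sqrt G}{2}\sum_{j\in J}h_j\Norm{f_j}_A\le\frac{\rho\Phi}{2}\sqrt{\frac{Gr}{12}}\le\rho^2\sqrt{27Gr}\,\Norm{R}_* .
\]
Comparing the two bounds gives $G\ge4\Norm{R}_*^2/(243\rho^4r)$, which suffices.

(ii) The span of the stated monomials with $i$ at most a fixed positive bound is finite dimensional. It contains the affine functions and is invariant under affine changes of each coordinate. After rescaling $A$ to the unit cube, $R$ is thus a combination of these monomials whose coefficients have absolute sum at most $C'\Norm{R}_*$, with $C'$ independent of $A$. For $i\ge1$ we have $x_j^i=\int_0^11\{x_j>y\}\,iy^{i-1}dy$. So each monomial is an average of functions that are bounded by one and affine on each side of a cut. By \eqref{eq-test}, $\Norm{R}_*^2\le C'\Norm{R}_*\sqrt G$.

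(iii) Let $h_*$ be the largest value of $h_jh_k$ over pairs with $\partial_{jk}\mu\not\equiv0$; if there are none, $\mu$ is affine. For a maximizing pair, let $\psi=\sign(x_j-z_j)(x_k-z_k)$ if $j\ne k$, and $\psi=|x_j-z_j|-h_j/4$ if $j=k$. This function is orthogonal to affine functions. Two integrations by parts express $\langle R,\psi\rangle/\Norm{\psi}_*$ as $h_*$ times a numerical constant times a weighted average of $\partial_{jk}\mu$, with nonnegative weights. By continuity $|\partial_{jk}\mu|$ is bounded below, so \eqref{eq-test} gives $e(A)\ge\sqrt G\ge ch_*$. Taylor's theorem gives $\Norm{R}_*\le C'h_*$.

Finally, in each case $\inf_{\ell\in\mathcal{P}_1}\sup_A|\mu-\ell|\le C'e(A)$ with $C'$ independent of $A$. In (i) and (iii) this follows from Taylor's theorem and the lower bounds on $e(A)$ above, and in (i) the constant depends only on $d$. In (ii) it follows from equivalence of norms. By \eqref{eq-sup}, $Q_A$ has norm at most $1+\sqrt{3p}$ on $L^\infty(A)$, so $\kappa_n$ is bounded. \qed

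\subsection{Proof of Theorem \ref{thm-clt}}

Condition on the first sample and the forest, on the event of Theorem \ref{thm-main}(a). All bounds below are uniform over this event, and constants may now depend on $d$. Write $A=\hat A(x)$ and $\hat R=\hat R(x)$.

Since $a_n\hat R\le Ca_nR_n(x)\to0$, we have $N\to\infty$ and $N^{-1/2}\sim a_n\hat R$. Since $\hat R\ge t(A)$, we also have $N\lesssim n|A|/(\gamma a_n^2)=o(nP(A))$. So the second sample has at least $N$ points in $A$ with probability tending to one. By extending that sample indefinitely, we may treat the retained points as $N$ independent draws from the law of $(X,Y)$ given $X\in A$.

Under this law, let $Z=Z_A(X)$, $\xi=Y-\ell_A(X)$ and $\Sigma=\E[ZZ^\top]$. Then $\E[Z\xi]=0$, the vector $Z$ is bounded, all moments of $\xi$ are bounded uniformly in $A$, and $\Sigma$ has eigenvalues in $[\rho^{-2},\rho^2]$. The sample Gram matrix is therefore $\Sigma+O_p(N^{-1/2})$, and the fitted coefficients are within $O_p(N^{-1/2})$ of those of $\ell_A$. With $\zeta=Z_A(x)^\top\Sigma^{-1}Z\,\xi$, it follows that
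\[
\tilde\mu(x)-\ell_A(x)=\frac1N\sum_{i=1}^N\zeta_i+O_p(N^{-1}),\qquad N\hat\sigma^2(x)=\E[\zeta^2]+o_p(1).
\]
The constant function is one of the entries of $Z_A$, so $\E[\zeta^2]\ge\sigma_0^2Z_A(x)^\top\Sigma^{-1}Z_A(x)\ge\sigma_0^2/\rho^2$. As $\E[\zeta^4]$ is bounded, Lyapunov's theorem gives $(\tilde\mu(x)-\ell_A(x))/\hat\sigma(x)\Rightarrow N(0,1)$. Moreover, $\hat\sigma(x)$ is of exact order $a_n\hat R=O(a_nR_n(x))$ in probability.

It remains to bound the bias. Write $\ell_A-\mu=(I-Q_A)(\ell_A-\mu)-Q_A\mu$. By \eqref{eq-sup}, \eqref{eq-dens} and \eqref{eq-pilot},
\[
|\ell_A(x)-\mu(x)|\lesssim(1+\kappa_n(x))\,e(A)\lesssim(1+\kappa_n(x))\,\hat R=o(a_n\hat R).
\]
The bias is thus negligible relative to $\hat\sigma(x)$, which completes the proof. \qed

\end{document}
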